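# The Dimension Cost of the Mixing Proportion in Deviated Gaussian Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the deviated Gaussian mixture of experts, a known mixture of $k_0$ linear experts is contaminated, with probability $\lambda$, by an unknown mixture of at most $k$ experts. Nguyen, Nguyen and Ho gave the rate $\widetilde{\mathcal O}(n^{-1/2})$ for $\lambda$ when the covariate dimension $d$ is fixed. For standard Gaussian covariates, we determine the minimax rate jointly in $n$ and $d$, up to constant factors. Suppose that the unknown mixture comes close to at most $\bar k<k_0$ of the known experts, and put $q=\lfloor (k-\bar k)/(k_0-\bar k)\rfloor$. The rate, truncated at one, is $n^{-1/2}$ if $q=0$, $d^{1/3}/\sqrt n$ if $q=1$, and $\sqrt{d/n}$ if $q\ge2$. If the new parts of the slopes form acute angles, it is $d^{q/(2q+1)}/\sqrt n$ for every $q$. In particular, a one-expert deviation from a one-expert model takes $\sqrt d$ samples to detect, $d^{2/3}$ samples to weigh, and $d$ samples to learn. The lower bounds rest on an inequality that controls the distance between two exchangeable mixtures by the information in one further observation.

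## 1 INTRODUCTION

Let $(X_1,Y_1),\dots,(X_n,Y_n)\in\mathbb R^d\times\mathbb R$ be independent observations with conditional density
$$p_{\lambda,G}(Y|X)=(1-\lambda)\,g_0(Y|X)+\lambda\sum_i p_i\,f(Y|a_i^\top X+b_i,\sigma_i).\tag{1}$$
Here $f(\cdot|\mu,\sigma)$ is the normal density with mean $\mu$ and variance $\sigma$. The proportion $\lambda\in[0,1]$ is unknown. So is the mixing measure $G=\sum_ip_i\delta_{\theta_i}$, where $\theta_i=(a_i,b_i,\sigma_i)$. It lies in the set $\mathcal O_k(\Theta)$ of probability measures on $\Theta$ with at most $k$ atoms. The known function $g_0$ is a mixture of experts with mixing measure $G_0=\sum_{j=1}^{k_0}p_j^0\delta_{\theta_j^0}$.

**Universal assumptions.** We take $X\sim N(0,I_d)$ and, for a fixed $B>1$,
$$\Theta=\{(a,b,\sigma):\|a\|\le B,\ |b|\le B,\ 1/B\le\sigma\le B\}.$$
The atoms of $G_0$ are distinct interior points of $\Theta$ with positive weights. After a rotation, their slopes involve only the first $d_0\le k_0$ coordinates. We hold $G_0$ fixed and let $D=d-d_0\ge1$ vary. Accordingly we split
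$$X=(Z,W),\qquad a=(c,u)\qquad\text{in }\mathbb R^{d_0}\times\mathbb R^D.$$
We call $u$ the *new part* of the slope. It vanishes for the atoms of $G_0$.

Nguyen, Nguyen and Ho [1] studied model (1), motivated by the goodness-of-fit test for $g_0$. With $d$ and the true parameter fixed, they give the rate $\widetilde{\mathcal O}(n^{-1/2})$ for the maximum likelihood estimate of $\lambda$ in two situations. The first is under a distinguishability condition. The second is when the true measure has $k_*$ atoms, shares $\bar k<k_0$ of them with $G_0$, and $k<k_*+k_0-\bar k$.

The analyses of related deviated models in [2, 3, 4, 5] also fix the dimension, as does the recent solution [6] of the polynomial system that governs over-fitted experts. Sharp dimension dependence is known for the mixing measure of Gaussian mixtures with a common covariance [7, 8], where consistency requires $n\gg d$.

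**Minimax estimation.** We ask how far the rate for $\lambda$ can be made uniform in $d$. For a class $\mathcal C$ of pairs $(\lambda,G)$, define
$$\mathcal R_n(\mathcal C)=\inf\Big\{\varepsilon>0:\ \inf_{\hat\lambda}\sup_{(\lambda,G)\in\mathcal C}\mathbb P_{\lambda,G}\big(|\hat\lambda-\lambda|>\varepsilon\big)\le\tfrac14\Big\}.$$

**Challenge discussion.** The method of [1] first estimates the density and then inverts a Total Variation bound. The model contains ordinary linear regression, so its density cannot be estimated faster than $\min\{1,\sqrt{d/n}\}$. A better rate for $\lambda$ must be obtained without learning the density or the slopes.

Some functionals are known to be accessible in this way. A linear signal can be detected from $\sqrt d$ samples [9]. The work closest to ours in spirit is that of Kong and Valiant [10], who estimate the noise level of a single regression with unknown design covariance from $o(d)$ samples. Their error bound contains terms $d^{(i-1)/2}n^{-i/2}$ of the kind that appear below, and they prove lower bounds whose exponent tends to one as the accuracy increases. Their obstacle is the unknown covariance. In our problem the covariance is known, and the obstacle is that unknown experts can imitate known ones.

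The lower bound is the harder part. Once $n\gg\sqrt d$, both competing hypotheses are far from $g_0$, so comparing each of them with $g_0$ gives nothing. Problems of this "planted versus planted" type have been studied for low-degree polynomial tests in other models [11, 12]. We need a bound that covers all tests.

| Unknown experts | Smallest detectable $\lambda$ | Minimax error for $\lambda$ |
|---|---|---|
| $k<k_0$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $k_0\le k<2k_0-\bar k$ | $d^{1/4}n^{-1/2}$ | $d^{1/3}n^{-1/2}$ |
| $k\ge2k_0-\bar k$, aligned | $d^{1/4}n^{-1/2}$ | $d^{q/(2q+1)}n^{-1/2}$ |
| $k\ge2k_0-\bar k$, general | $d^{1/2}n^{-1/2}$ | $d^{1/2}n^{-1/2}$ |

*Table 1: Sharp rates, each to be truncated at one, with $q=\lfloor(k-\bar k)/(k_0-\bar k)\rfloor$. The classes are defined in Section 2.*

**Contribution.** We prove matching upper and lower bounds, without logarithmic factors, for every entry of Table 1.

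**1. General settings.** The dimension enters the error through the exponent $0$, $1/3$ or $1/2$. The exponent is decided by $k$, $k_0$ and the overlap number $\bar k$ of [1] (Theorem 1).

**2. Aligned settings.** When the new parts of the slopes form acute angles, the sample complexity is $d^{2q/(2q+1)}$. It runs through $1,d^{2/3},d^{4/5},d^{6/7},\dots$ as experts are added. If $k\geq k_0$, the parametric rate requires $d\lesssim n$ even when all weights are bounded below (Theorem 2).

To our knowledge, these estimation rates are new already for $k=k_0=1$.

**Organization.** Section 2 defines the parameter classes and states two lower-bound tools. Section 3 gives the estimation rates and a proof sketch. Section 4 treats the goodness-of-fit test, and Section 5 concludes. Complete proofs are in the supplementary material.

**Notation.** $V$ is the Total Variation distance, and $\|\cdot\|$ is the Euclidean or operator norm. For a multi-index $\alpha$, $\mathrm{He}_\alpha$ is the corresponding product of monic probabilists' Hermite polynomials. We write $m_\ell(\mu)=\int\rho^\ell\,d\mu(\rho)$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $G_0$, $B$, $k$, the quantities $\Delta,\kappa$ defined below, and a fixed failure probability. They never depend on $n$, $d$, the weight floor $\xi$ defined below, or $(\lambda,G)$. Note that $D\asymp d$.

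## 2 BACKGROUND

If $k\ge k_0$, the pairs $(\lambda,G_0)$ give the same density for every $\lambda$. Some restriction on overlap is therefore necessary.

Choose $\rho_0\in(0,1/2]$ such that $\|c_j^0\|^2+\rho_0^2\sigma_j^0\le B^2$ and $(1-\rho_0^2)\sigma_j^0\ge1/B$ for all $j$. Fix any $\Delta>0$ that is at most $\rho_0/(2\sqrt B)$ and at most half the distance between any two atoms of $G_0$.

**Definition 1 (Bounded overlap).** Let $0\le\bar k\le\min\{k,k_0-1\}$. The class $\mathcal M$ consists of the pairs $(\lambda,G)\in[0,1]\times\mathcal O_k(\Theta)$ such that at least $k_0-\bar k$ atoms of $G_0$ lie at distance at least $\Delta$ from every atom of $G$. We set
$$q=\Big\lfloor\frac{k-\bar k}{k_0-\bar k}\Big\rfloor .$$

The atoms of $G$ may be arbitrarily close to one another, and their weights may be arbitrarily small. When $\bar k=k<k_0$, the class $\mathcal M$ is the whole model.

**Definition 2 (Alignment).** For $\kappa\in[-1,1]$ and $\xi\ge0$, the class $\mathcal M_{\kappa,\xi}$ consists of the pairs in $\mathcal M$ that satisfy
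$$\langle u_i,u_{i'}\rangle\ge\kappa\|u_i\|\|u_{i'}\|\quad\text{and}\quad\lambda p_i\ge\xi\qquad\text{for all }i,i'.$$

Thus $\mathcal M=\mathcal M_{-1,0}$. We call the experts *aligned* when $\kappa>0$.

**Example 1.** Let $g_0=f(\cdot|0,1)$ and $G=\delta_{(\rho v,0,1-\rho^2)}$ for an unknown unit vector $v$. The slope and the variance offset each other, so $Y\sim N(0,1)$ for all $\lambda$ and $\rho$. Moreover,
$$\mathbb E[YX]=\lambda\rho\,v,\qquad \mathbb E[(Y^2-1)(XX^\top-I_d)]=2\lambda\rho^2\,vv^\top .$$
The first moment reveals that $\lambda\neq0$, but it does not separate $(\lambda,\rho)=(\frac14,\frac12)$ from $(\frac12,\frac14)$. By Proposition 2 below, no test separates these two cases when $n\ll d^{2/3}$.

Our first tool is general. Let $L_{0,v}$ and $L_{1,v}$ be positive probability densities with respect to a measure $P$, indexed by a latent variable $v$ with prior $\pi$. For $s\in[0,1]$ put $L_{s,v}=(1-s)L_{0,v}+sL_{1,v}$. Under $\mathbb P_s$, draw $v\sim\pi$ and then draw $O_1,O_2,\dots$ independently from $L_{s,v}$. Write $\mathbb P_s^{(n)}$ for the law of $(O_1,\dots,O_n)$, and $\langle\cdot\rangle_N$ for the posterior mean given $O_1,\dots,O_N$ under $\mathbb P_s$.

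**Proposition 1 (Predictive information bound).** *Define*
$$J_N(s)=\mathbb E_s\int\frac{\langle L_{1,v}-L_{0,v}\rangle_N^2}{\langle L_{s,v}\rangle_N}\,dP.$$
*Then*
$$V\big(\mathbb P_0^{(n)},\mathbb P_1^{(n)}\big)^2\le n\,\sup_{0\le s\le1}\ \max_{n\le N<2n}J_N(s).$$

The proof is in Appendix B.1. It uses the classical reverse martingale property of U-statistics [13]. Posterior averages also appear in the lower bounds of [14], where part of the sample has the same law under both hypotheses. Here the hypotheses differ on every observation. The useful feature of $J_N(s)$ is that it involves a single posterior, so we never need to control how the posterior changes with the hypothesis. We have not found this inequality in the literature.

We apply it to the following model. Let $\mu$ be a probability measure on $[-1/2,1/2]$. Draw $v$ once, uniformly from the unit sphere of $\mathbb R^D$. Then draw $n$ independent copies of $(T,W)$, where
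$$T=\rho\,v^\top W+\sqrt{1-\rho^2}\,\zeta\tag{2}$$
and $W\sim N(0,I_D)$, $\rho\sim\mu$, $\zeta\sim N(0,1)$ are independent. Let $\mathbb Q_\mu$ be the law of this sample, and put
$$\|\mu_1-\mu_0\|_*^2=\sum_{\ell\ge1}\big(m_\ell(\mu_1)-m_\ell(\mu_0)\big)^2.$$

**Proposition 2 (Hidden direction).** *Let $0<w\le1/2$, and let $\mu,\mu_0,\mu_1$ each give mass at least $1-w$ to the origin.*

*(a) If $q\ge1$ and $m_\ell(\mu_0)=m_\ell(\mu_1)$ for $1\le\ell\le2q-1$, then*
$$V(\mathbb Q_{\mu_0},\mathbb Q_{\mu_1})\le C_q\sqrt n\,\|\mu_1-\mu_0\|_*\,\min\Big\{1,\ \frac{nw^2}{D}+\frac1{\sqrt D}\Big\}^{q},$$
*where $C_q$ depends only on $q$.*

*(b) There is an absolute constant $\varepsilon_0>0$ such that $V(\mathbb Q_\mu,\mathbb Q_{\delta_0})\le1/8$ whenever $nw^2\le\varepsilon_0\sqrt D$. If $m_1(\mu)=0$, the same holds whenever $nw^2\le\varepsilon_0D$.*

The proof is in Appendix B.2. Part (b) is the usual second-moment calculation, as in [9].

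## 3 MINIMAX RATES OF PROPORTION ESTIMATION

### 3.1 General Settings

**Theorem 1.** *For all $n\ge1$ and $d>d_0$,*
$$\mathcal R_n(\mathcal M)\asymp\min\Big\{1,\frac{d^{\gamma}}{\sqrt n}\Big\},\qquad
\gamma=\begin{cases}0,&k<k_0,\\ 1/3,&k_0\le k<2k_0-\bar k,\\ 1/2,&k\ge2k_0-\bar k.\end{cases}$$

The proof is in Appendices A.1 and A.2. The three cases correspond to $q=0$, $q=1$ and $q\ge2$. To conceal a change in $\lambda$, the unknown mixture must imitate every known expert. It may copy $\bar k$ of them, and $q$ counts the experts available for each of the others.

**(i)** If $q=0$, some known expert has no imitator. Its mass $(1-\lambda)p_j^0$ can then be estimated at a dimension-free rate.

**(ii)** If $q=1$, some known expert that is not copied has at most one imitator. The first moment gives a weak estimate of the imitator's direction, and second moments along that estimate determine $\lambda$.

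**(iii)** If $q\ge2$, imitators with new parts $u$ and $-u$ cancel in the first moment. The proportion then has the same rate as a $d$-dimensional regression slope.

### 3.2 Aligned Settings

Alignment rules out the cancellation in (iii). Each further imitator then raises the exponent.

**Theorem 2.** *Let $\kappa\in(0,1]$ and $0\le\xi\le\min_jp_j^0/(8k)$. For all $n\ge1$ and $d>d_0$,*
$$\mathcal R_n(\mathcal M_{\kappa,\xi})\asymp\min\Big\{1,\ \frac{d^{q/(2q+1)}}{\sqrt n},\ \frac1{\sqrt n}\Big(1+\frac{d}{n\xi^2}\Big)^{q}\Big\},$$
*where the last term is omitted if $\xi=0$. If $q\le1$, the same holds for every $\kappa\in[-1,1]$.*

The proof is also in Appendices A.1 and A.2. We record three consequences.

**(i)** For fixed $\xi>0$, the rate is $\min\{1,n^{-1/2}(1+d/n)^q\}$. Uniformly consistent estimation is possible exactly when $n\gg d^{2q/(2q+1)}$. For $q\ge1$ and $n\to\infty$, the parametric rate holds exactly when $d=O(n)$.

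**(ii)** For $q\ge1$, the hardest mixing measures have $k_*=\bar k+q(k_0-\bar k)$ atoms. Hence $k<k_*+k_0-\bar k$, and they lie in the regimes where [1] gives the parametric rate. No estimator can make that rate uniform in the dimension.

**(iii)** A single estimator attains the upper bounds of both theorems. It does not use $\bar k$, $\kappa$ or $\xi$, and it is a valid lower confidence bound for $\lambda$ over the whole model.

The covariates in [1] are bounded, and our rates do not rely on unboundedness. Conditioning $X$ on $\|X\|\le\sqrt d+\sqrt{2\log(100n)}$ changes the law of the sample by at most $1/100$ in Total Variation. Our upper bounds hold with any fixed failure probability, and our lower bounds give failure probability at least $3/8$. All the rates therefore persist for this bounded design.

### 3.3 Proof Sketch

**Lower bound.** We embed model (2) in model (1). We then choose two measures $\mu_0,\mu_1$ with $q$ nonzero atoms, equal moments of orders $1,\dots,2q-1$, and different masses at zero. One further observation separates them only through the $2q$-th power of the inner product of two posterior draws of $v$. This inner product is of order at most $nw^2/D+D^{-1/2}$. Proposition 1 converts this into a bound for the whole sample.

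**Upper bound.** The argument has three steps.

*Step 1.* Half of the data give a subspace of bounded dimension. Aligned imitators of total weight $w\gg n^{-1/2}$ have projections on it of length at least of order $\min\{1,w\sqrt{n/D}\}$.

*Step 2.* We project the other half on this subspace and report the smallest $\lambda$ compatible with finitely many moments.

*Step 3.* A nonnegative polynomial of degree at most $2q$ that vanishes at the imitators bounds the error by $n^{-1/2}(1+D/(nw^2))^q$. Ignoring the imitators bounds it by $n^{-1/2}+w$. The two bounds meet at $w=D^{q/(2q+1)}/\sqrt n$.

## 4 THE GOODNESS-OF-FIT TEST

Let $\mathcal S_n(\mathcal C)$ be the infimum of those $\varepsilon\in(0,1]$ for which some test of $\lambda=0$ against $\{(\lambda,G)\in\mathcal C:\lambda>\varepsilon\}$ has both error probabilities at most $1/4$.

**Theorem 3.** *We have $\mathcal S_n(\mathcal M)\asymp\min\{1,d^{\gamma'}/\sqrt n\}$, where $\gamma'=0$, $1/4$ or $1/2$ according as $q=0$, $q=1$ or $q\ge2$. For $\kappa>0$ and every $q\ge1$, we have $\mathcal S_n(\mathcal M_{\kappa,0})\asymp\min\{1,d^{1/4}/\sqrt n\}$.*

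The proof is in Appendix A.3. For aligned experts and $\sqrt d\ll n\ll d^{2q/(2q+1)}$, a fixed proportion of contamination is therefore detectable, although its size cannot be estimated consistently.

## 5 CONCLUSION

For Gaussian covariates, we have determined how the rate for the mixing proportion in [1] depends on the dimension. It is dimension-free precisely when there are fewer unknown experts than known ones. Otherwise the cost is set by the number of experts available to imitate each known expert.

Our constants depend on $k$, $G_0$ and $\Delta$, and the upper bounds use the known covariate law. We make no claim about the maximum likelihood estimator in growing dimension. For $q\ge2$, Theorem 2 leaves the range $-1<\kappa\le0$ open.

---

# Supplementary Material

Appendix A proves the three theorems. Appendix B proves the two propositions and an interpolation lemma.

## A PROOF OF MAIN RESULTS

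### A.1 Lower Bounds in Theorems 1 and 2

We use Le Cam's argument in the following form. Suppose that two priors on $\mathcal C$ have constant proportions $\lambda_0$ and $\lambda_1$, and induce sample laws within Total Variation distance $1/4$. If $\varepsilon<|\lambda_1-\lambda_0|/2$, every estimator errs by more than $\varepsilon$ with probability at least $3/8$ under one of the priors. Hence $\mathcal R_n(\mathcal C)\ge|\lambda_1-\lambda_0|/2$.

**Step 1 - Embedding the hidden direction model.** For a unit vector $v\in\mathbb R^D$ and $\rho_0/2\le|\rho|\le\rho_0$, let
$$\theta_j(\rho,v)=\Big(\big(c_j^0,\ \rho\sqrt{\sigma_j^0}\,v\big),\ b_j^0,\ (1-\rho^2)\sigma_j^0\Big).$$
This point lies in $\Theta$. Its new part has norm at least $\rho_0/(2\sqrt B)\ge\Delta$, so it is at distance at least $\Delta$ from every atom of $G_0$.

Let $\mu=(1-\lambda)\delta_0+\lambda\nu$, where $\nu$ is a probability measure on at most $q$ such values of $\rho$. Given $(T,W)$ from (2), independently draw $j$ with probabilities $p_j^0$, together with $Z\sim N(0,I_{d_0})$ and $T'\sim N(0,1)$. Set $X=(Z,W)$ and
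$$Y=(c_j^0)^\top Z+b_j^0+\sqrt{\sigma_j^0}\,\big(T'\,\mathbf 1_{\{j\le\bar k\}}+T\,\mathbf 1_{\{j>\bar k\}}\big).$$
Given $v$, the pair $(X,Y)$ follows (1) with proportion $\lambda$ and
$$G=\sum_{j\le\bar k}p_j^0\delta_{\theta_j^0}+\sum_{j>\bar k}p_j^0\int\delta_{\theta_j(\rho,v)}\,d\nu(\rho).\tag{3}$$
This measure has at most $\bar k+q(k_0-\bar k)\le k$ atoms, and $(\lambda,G)\in\mathcal M$. If $\nu$ has only positive atoms, the alignment condition holds with $\kappa=1$.

The randomization does not depend on $\mu$ or $v$. Upper bounds on $V(\mathbb Q_{\mu_0},\mathbb Q_{\mu_1})$ therefore carry over to model (1).

**Step 2 - The cases $\gamma=0$ and $\gamma=1/2$.** For $q=0$, fix $G=\delta_{\theta_{k_0}(\rho_0,v)}$. Compare $\lambda=1/2$ with $\lambda=1/2+\varepsilon_1/\sqrt n$ for a small constant $\varepsilon_1$. The sample is a randomized function of $n$ Bernoulli$(\lambda)$ variables, so the distance is at most $1/4$. Thus $\mathcal R_n\gtrsim n^{-1/2}$ in both theorems.

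For $q\ge2$ in Theorem 1, take $\nu=\frac12(\delta_{\rho_0}+\delta_{-\rho_0})$ and $w=\min\{1/2,\sqrt{\varepsilon_0D/n}\}$. By Proposition 2(b), the laws for $\lambda=w/2$ and $\lambda=w$ are both within $1/8$ of $\mathbb Q_{\delta_0}$. Thus $\mathcal R_n(\mathcal M)\ge w/4$.

**Step 3 - Matching moments.** Let $q\ge1$. We use a local moment construction, as in [15]. Choose distinct $\rho_1,\dots,\rho_q\in(\rho_0/2,\rho_0)$ and put $\nu_0=\frac1{2q}\sum_i\delta_{\rho_i}$.

The map sending the $q$ weights and $q$ atoms to $(m_0,\dots,m_{2q-1})$ has nonsingular Jacobian at $\nu_0$. Indeed, a left null vector would be a polynomial of degree less than $2q$ with $q$ double zeros. The inverse function theorem gives $h_0\in(0,1/2]$ and a smooth path $(\nu_h)_{0\le h\le h_0}$ with these properties:

- $\nu_h$ has $q$ atoms in $(\rho_0/2,\rho_0)$, each of weight at least $1/(4q)$;
- $m_0(\nu_h)=1/2+h$;
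- $m_\ell(\nu_h)=m_\ell(\nu_0)$ for $1\le\ell\le2q-1$.

The atoms are at most $1/2$, so $|m_\ell(\nu_h)-m_\ell(\nu_0)|\lesssim h\ell2^{-\ell}$ for all $\ell\geq1$. For $w\le1/2$ define
$$\lambda_h=w(\tfrac12+h),\qquad\mu_h=(1-\lambda_h)\delta_0+w\nu_h.$$
Then $\lambda_h-\lambda_0=wh$ and $\|\mu_h-\mu_0\|_*\lesssim wh$. Put $C_1=4k/\min_jp_j^0$. If $w\ge C_1\xi$, the pairs given by (3) lie in $\mathcal M_{1,\xi}\subset\mathcal M_{\kappa,\xi}$.

**Step 4 - Choice of scale.** Let $\psi$ be the rate in Theorem 2 with $D$ in place of $d$. Set
$$w_*=\frac{D^{q/(2q+1)}}{\sqrt n},\qquad w=\min\big\{\tfrac12,\max\{w_*,C_1\xi\}\big\},\qquad h=\frac{\varepsilon_1\psi}{w}.$$
Since $C_1\xi\le1/2$, we have $w\ge C_1\xi$. Since $\psi\le2w$, we have $h\le h_0$ for small $\varepsilon_1$. Proposition 2(a) gives
$$V(\mathbb Q_{\mu_0},\mathbb Q_{\mu_h})\lesssim\varepsilon_1\sqrt n\,\psi\,\min\{1,\ nw^2/D+D^{-1/2}\}^q.\tag{4}$$
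Note that $D^{-1/2}\le D^{-1/(2q+1)}=nw_*^2/D$. There are two cases.

- If $w_*\ge C_1\xi$, the minimum in (4) is at most $2D^{-1/(2q+1)}$, while $\sqrt n\,\psi\le D^{q/(2q+1)}$.
- If $w_*<C_1\xi$, put $x=n\xi^2/D$. The minimum is at most $\min\{1,2C_1^2x\}$, while $\sqrt n\,\psi\le(1+1/x)^q$.

In both cases the right side of (4) is $\lesssim\varepsilon_1$. For a small constant $\varepsilon_1$ the distance is at most $1/4$, and so $\mathcal R_n(\mathcal M_{\kappa,\xi})\ge\varepsilon_1\psi/2$. Taking $q=1$ and $\xi=0$ also gives the middle case of Theorem 1. ∎

### A.2 Upper Bounds in Theorems 1 and 2

Fix a failure probability $\beta\in(0,1/4]$. Write $w_i=\lambda p_i$ and $H=(1-\lambda)G_0+\lambda G$.

Under an expert $\theta$, the mean and variance of $Y$ are $\eta(\theta)=(b,\sigma+\|a\|^2)$. This pair lies in $\mathcal K=[-B,B]\times[0,2B^2]$. For $\eta=(b,\tau)$ put $e_t(\eta)=\exp(\mathrm itb-t^2\tau/2)$, and abbreviate $e_t(\theta)=e_t(\eta(\theta))$. Gaussian integration by parts gives, in any orthonormal coordinates,
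$$\mathbb E\big[e^{\mathrm itY}\mathrm{He}_\alpha(X)\big]=(\mathrm it)^{|\alpha|}\int a^\alpha e_t(\theta)\,dH(\theta).\tag{5}$$

The next lemma isolates a group of experts, even when experts collide within a group. It is proved in Appendix B.3.

**Lemma 1.** *For every $K\in\mathbb N$ and $r'>0$, there are a finite set $\mathcal T\subset[1,2]$ and a constant $C$ with the following property. Let $A,A'\subset\mathcal K$ have at most $K$ points in total and be at distance at least $r'$ from each other. Then there are complex numbers $z_t$ with $\sum_{t\in\mathcal T}|z_t|\le C$ such that $\sum_{t\in\mathcal T}z_te_t$ equals $1$ on $A$ and $0$ on $A'$.*

**Step 1 - Localization.** Define the pseudometric
$$\varrho(\theta,\theta')=\max\{\|c-c'\|,\ \|\eta(\theta)-\eta(\theta')\|\}.$$
It separates the atoms of $G_0$, because their new parts vanish. Fix $0<r<\Delta/(4+4B)$ such that these atoms are more than $2r$ apart in $\varrho$.

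If $\varrho(\theta,\theta_j^0)\le r$ and $\|u\|\le r$, then $\|a-a_j^0\|\le2r$, $|b-b_j^0|\le r$ and $|\sigma-\sigma_j^0|\le r+4Br$. Hence $\|\theta-\theta_j^0\|<\Delta$.

The sets $\mathcal I_j=\{i:\varrho(\theta_i,\theta_j^0)\le r\}$ are disjoint. For every $(\lambda,G)\in\mathcal M$, some $j$ satisfies
$$|\mathcal I_j|\le q\qquad\text{and}\qquad\|u_i\|>r\ \text{ for all }i\in\mathcal I_j.\tag{6}$$
This is clear if some $\mathcal I_j$ is empty. Otherwise, select $k_0-\bar k$ separated atoms as in Definition 1. Their sets $\mathcal I_j$ contain at most $k-\bar k$ indices in total, so one of them contains at most $q$. The previous paragraph then gives the bound on $\|u_i\|$. Fix such a $j$.

Put $K=2k+k_0$ and $r_l=lr/(2K+1)$. Call $l\in\{0,\dots,2K\}$ a *gap* of a finite subset of $\Theta$ if no point of the subset has $\|c-c_j^0\|$ or $\|\eta(\theta)-\eta(\theta_j^0)\|$ in $(r_l,r_{l+1}]$. Every set of at most $K$ points has a gap. Define
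$$\mathcal B_l=\{\theta:\varrho(\theta,\theta_j^0)\le r_l\},\qquad\mathcal A_l=\{i:\theta_i\in\mathcal B_l\}\subset\mathcal I_j,\qquad\bar w_l=\sum_{i\in\mathcal A_l}w_i.$$

Take $\mathcal T$ from Lemma 1 with $r'=r/(2K+1)$. If $l$ is a gap of a set of at most $K$ points, then on that set
$$\mathbf 1_{\mathcal B_l}(\theta)=\sum_{t\in\mathcal T}\ \sum_{|\alpha|\le K^2}z_{t,\alpha}\,c^\alpha e_t(\theta),\qquad\text{with }\sum_{t,\alpha}|z_{t,\alpha}|\lesssim1.\tag{7}$$
To see this, note that Lemma 1 represents the indicator of $\|\eta(\theta)-\eta(\theta_j^0)\|\le r_l$. Multiply it by the polynomial
$$1-\prod_{x}\Big(1-\prod_{y}\frac{\langle c-y,x-y\rangle}{\|x-y\|^2}\Big).$$
Here $x$ and $y$ run over the $c$-coordinates of the points that lie, respectively, inside and outside the ball $\|c-c_j^0\|\le r_l$. The polynomial equals $1$ at each $x$ and $0$ at each $y$. Its coefficients are bounded because $\|x-y\|\ge r'$.

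**Step 2 - The estimator.** We may assume that $n$ is even. Let $\mathbb P'$ and $\mathbb P''$ denote averages over the two halves of the sample. For $t\in\mathcal T$ and $\alpha\in\mathbb N^{d_0}$ with $|\alpha|\le K^2$, compute
$$\widehat\Gamma_{t,\alpha}=(\mathrm it)^{-|\alpha|-1}\,\mathbb P'\big[e^{\mathrm itY}\mathrm{He}_\alpha(Z)W\big],\qquad\widehat S=-B^2\,\mathbb P'\big[\cos(Y/B)(WW^\top-I_D)\big].$$
Let $\widehat E\subset\mathbb R^D$ be spanned by the real and imaginary parts of all $\widehat\Gamma_{t,\alpha}$, together with eigenvectors for the $\min\{k,D\}$ largest eigenvalues of $\widehat S$. The dimension of $\widehat E$ is bounded by a constant. Let the columns of $Q$ be an orthonormal basis of $\widehat E$, and put $\Pi=QQ^\top$.

Set $\tilde X=(Z,Q^\top W)$ and $\tilde a=(c,Q^\top u)$. For $t\in\mathcal T$ and multi-indices of the corresponding length with $|\alpha|\le K^2+2k$, define
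$$\widehat M_{t,\alpha}=(\mathrm it)^{-|\alpha|}\,\mathbb P''\big[e^{\mathrm itY}\mathrm{He}_\alpha(\tilde X)\big],\qquad M_{t,\alpha}(H)=\int\tilde a^\alpha e_t(\theta)\,dH(\theta).$$
Given the first half, $\widehat M_{t,\alpha}$ has mean $M_{t,\alpha}(H)$ by (5), and variance at most $2\alpha!/n$. By Chebyshev's inequality, there is a constant $C_2$ such that the event
$$\mathcal E_1=\Big\{\max_{t,\alpha}|\widehat M_{t,\alpha}-M_{t,\alpha}(H)|\le C_2/\sqrt n\Big\}$$
has probability at least $1-\beta/2$.

Define $\hat\lambda$ as the smallest $\lambda'\in[0,1]$ for which some $G'\in\mathcal O_k(\Theta)$ makes $H'=(1-\lambda')G_0+\lambda'G'$ satisfy this same inequality. If there is none, set $\hat\lambda=0$. The minimum is attained by compactness. Reporting the smallest compatible proportion follows [16], and projecting before matching moments follows [7].

On $\mathcal E_1$ the truth is feasible, so $\hat\lambda\le\lambda$. Moreover, a minimizer $H'$ satisfies
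$$\max_{t,\alpha}|M_{t,\alpha}(H')-M_{t,\alpha}(H)|\le2C_2/\sqrt n.\tag{8}$$

**Step 3 - A one-sided inverse bound.** Work on $\mathcal E_1$, and let $l$ be a gap of the set of all atoms of $G_0$, $G$ and $G'$. Let $I\subset\mathcal A_l$ be any set such that $\Pi u_i\ne0$ for $i\in I$. Put
$$P_I(u)=\prod_{i\in I}\Big(1-\frac{\langle u,\Pi u_i\rangle}{\|\Pi u_i\|^2}\Big)^2,\qquad\Lambda_I=\prod_{i\in I}\|\Pi u_i\|^{-2}.$$
Then $P_I\ge0$, $P_I(0)=1$, and $P_I(u_i)=0$ for $i\in I$. It is a polynomial in $Q^\top u$ of degree at most $2k$. Its coefficients and its values on $\|u\|\le B$ are $\lesssim\Lambda_I$.

By (7) and (8),
$$\Big|\int_{\mathcal B_l}P_I\,d(H'-H)\Big|\lesssim\Lambda_I/\sqrt n.$$
The only atom of $G_0$ in $\mathcal B_l$ is $\theta_j^0$. Therefore
$$\int_{\mathcal B_l}P_I\,dH'\ge(1-\hat\lambda)p_j^0,\qquad\int_{\mathcal B_l}P_I\,dH=(1-\lambda)p_j^0+\sum_{i\in\mathcal A_l\setminus I}w_iP_I(u_i).$$
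Combining these relations gives
$$0\le\lambda-\hat\lambda\lesssim\Lambda_I\Big(\frac1{\sqrt n}+\sum_{i\in\mathcal A_l\setminus I}w_i\Big).\tag{9}$$
In particular, the choice $I=\varnothing$ gives
$$\lambda-\hat\lambda\lesssim n^{-1/2}+\bar w_l.\tag{10}$$
If $q=0$, then $\mathcal A_l$ is empty by (6), and (10) proves the upper bound.

**Step 4 - The rate $\sqrt{d/n}$.** We may assume $n\ge D$, since the error is at most one. By (5) with $t=1/B$,
$$S:=\mathbb E\widehat S=\sum_iw_i\,u_iu_i^\top\cos(b_i/B)\exp\Big(-\frac{\sigma_i+\|a_i\|^2}{2B^2}\Big)\succeq\frac{\cos1}{e}\sum_iw_iu_iu_i^\top .$$
The matrix $S$ has rank at most $k$.

For a unit vector $x$, the variable $\cos(Y/B)((x^\top W)^2-1)$ has sub-exponential norm bounded by an absolute constant. Apply Bernstein's inequality on a $1/4$-net of the sphere with at most $9^D$ points [17, Sections 2.8 and 4.4]. This gives $\|\widehat S-S\|\lesssim\sqrt{D/n}$ with probability at least $1-\beta/2$.

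For a unit vector $x\perp\widehat E$, Weyl's inequality gives $x^\top\widehat Sx\le\|\widehat S-S\|$. Hence $x^\top Sx\le2\|\widehat S-S\|$, and so
$$w_i\|u_i-\Pi u_i\|^2\lesssim\sqrt{D/n}\qquad\text{for all }i.$$
Take $I=\{i\in\mathcal A_l:\|\Pi u_i\|\ge r/2\}$, so that $\Lambda_I\lesssim1$. For $i\in\mathcal A_l\setminus I$, (6) gives $\|u_i-\Pi u_i\|\ge r/2$, and thus $w_i\lesssim\sqrt{D/n}$. Now (9) yields $|\hat\lambda-\lambda|\lesssim\sqrt{D/n}$ with probability at least $1-\beta$.

**Step 5 - The intermediate rates.** Suppose that $q=1$, or that $q\geq 2$ and $\kappa>0$. By (5), $\widehat\Gamma_{t,\alpha}$ has mean $\Gamma_{t,\alpha}=\int c^\alpha u\,e_t(\theta)\,dH$. Since $Z$ and $W$ are independent,
$$\mathbb E\,|\langle\widehat\Gamma_{t,\alpha}-\Gamma_{t,\alpha},x\rangle|^2\le2\alpha!\,\|x\|^2/n\qquad\text{for every fixed }x\in\mathbb C^D.\tag{11}$$

For each gap $l$ of the atoms of $G_0$ and $G$, fix coefficients as in (7). They are not random. Define
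$$\Gamma_l=\sum_{t,\alpha}z_{t,\alpha}\Gamma_{t,\alpha}=\sum_{i\in\mathcal A_l}w_iu_i,\qquad\widehat\Gamma_l=\operatorname{Re}\sum_{t,\alpha}z_{t,\alpha}\widehat\Gamma_{t,\alpha}\in\widehat E.$$
By (6), together with either alignment or $|\mathcal A_l|\le1$,
$$\langle\Gamma_l,u_i\rangle\gtrsim\bar w_l\quad\text{for }i\in\mathcal A_l,\qquad\|\Gamma_l\|\le B\bar w_l.\tag{12}$$
By (11), Markov's inequality and a union bound, there is an event $\mathcal E_2$ of probability at least $1-\beta/2$ on which
$$\|\widehat\Gamma_l-\Gamma_l\|\lesssim\sqrt{D/n},\qquad|\langle\widehat\Gamma_l-\Gamma_l,u_i\rangle|\lesssim n^{-1/2}$$
for all these gaps $l$ and all $i$. The random gap of Step 3 is one of these gaps, because a gap of a set is a gap of each of its subsets. From now on $l$ denotes that gap, and we work on $\mathcal E_1\cap\mathcal E_2$.

Suppose that $\bar w_l\ge C_3/\sqrt n$ for a large constant $C_3$. Then for $i\in\mathcal A_l$,
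$$\|\Pi u_i\|\ge\frac{\langle\widehat\Gamma_l,u_i\rangle}{\|\widehat\Gamma_l\|}\gtrsim\frac{\bar w_l}{\bar w_l+\sqrt{D/n}}.$$
Apply (9) with $I=\mathcal A_l$, which has at most $q$ elements. This gives
$$\lambda-\hat\lambda\lesssim\frac1{\sqrt n}\Big(1+\frac{D}{n\bar w_l^2}\Big)^q.\tag{13}$$
If $0<\bar w_l<C_3/\sqrt n$, then (13) follows from (10).

Recall that $w_*=D^{q/(2q+1)}/\sqrt n$. If $\bar w_l\le w_*$, then (10) gives $\lambda-\hat\lambda\lesssim w_*$. If $\bar w_l>w_*$, then (13) gives the same bound.

Finally, let $\xi>0$. If $\mathcal A_l$ is empty, (10) bounds the error by a constant times $n^{-1/2}$. Otherwise $\bar w_l\ge\xi$, and (13) gives the third term in Theorem 2. This proves Theorem 2 and the middle case of Theorem 1. ∎

### A.3 Proof of Theorem 3

**Lower bounds.** For $q\ge1$, apply the embedding (3) and Proposition 2(b) with $\nu=\delta_{\rho_0}$. The resulting alternatives are aligned, and they give the lower bound $\min\{1,D^{1/4}/\sqrt n\}$ up to a constant. For $q\ge2$, the choice $\nu=\frac12(\delta_{\rho_0}+\delta_{-\rho_0})$ gives $\min\{1,\sqrt{D/n}\}$ in the same way.

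For $q=0$, take $G=\delta_{\theta_{k_0}(\rho_0,v)}$. Bounding $g_0$ below by its last component, the chi-square divergence of one observation from the null is at most $\lambda^2/(p_{k_0}^0(1-\rho_0^2))$. This gives the lower bound $n^{-1/2}$.

**Upper bounds.** Use $\hat\lambda$ with $\beta=1/8$. Under the null, $\hat\lambda=0$ on $\mathcal E_1$. By Appendix A.2, the test that rejects when $\hat\lambda>0$ gives the rate $n^{-1/2}$ for $q=0$, and the rate $\sqrt{D/n}$ in general.

In the remaining cases (12) holds. Let $\widehat\Gamma''_{t,\alpha}$ be the analogue of $\widehat\Gamma_{t,\alpha}$ computed from the second half. Using the Hermitian inner product, put
$$\widehat F=\operatorname{Re}\sum_{t,\alpha}\langle\widehat\Gamma_{t,\alpha},\widehat\Gamma''_{t,\alpha}\rangle,\qquad F=\mathbb E\widehat F=\sum_{t,\alpha}\|\Gamma_{t,\alpha}\|^2.$$
Independence of the halves and (11) give $\operatorname{Var}\widehat F\lesssim F/n+D/n^2$.

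Reject when $\hat\lambda>0$ or $\widehat F>C_4\sqrt D/n$, where $C_4$ is a large constant. Under the null $F=0$, so Chebyshev's inequality bounds the level by $1/4$. Under an alternative with $F\ge2C_4\sqrt D/n$, it also shows that the test rejects with probability at least $3/4$.

Under any other alternative, (12) gives $\bar w_l^2\lesssim\|\Gamma_l\|^2\lesssim F\lesssim\sqrt D/n$ for every gap $l$. By (10), $\lambda-\hat\lambda\lesssim D^{1/4}/\sqrt n$ on $\mathcal E_1$. So the test rejects on $\mathcal E_1$ once $\lambda$ exceeds a large multiple of $D^{1/4}/\sqrt n$. ∎

## B PROOF OF AUXILIARY RESULTS

### B.1 Proof of Proposition 1

Both sample laws have symmetric densities. Their distance therefore equals $|g(1)-g(0)|$, where $g(s)=\mathbb E_s\phi(O_1,\dots,O_n)$ for a symmetric function $\phi$ with values in $[0,1]$. The function $g$ is a polynomial. We fix $s$ and bound $g'(s)$.

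**Step 1 - Averaging the test.** For $N\ge n$, let $U_N$ be the average of $\phi$ over all $n$-element subsets of the first $N$ observations. Its expectation is $g$ along the whole path.

The statistic $U_N$ is the average of the $N$ leave-one-out versions of $U_{N-1}$. By exchangeability, $\mathbb E_s[U_NU_{N-1}]=\mathbb E_s[U_N^2]$. Hence
$$\mathbb E_s(U_N-U_{N-1})^2=\operatorname{Var}_sU_{N-1}-\operatorname{Var}_sU_N.$$
The sum over $n<N\le2n$ is at most $\operatorname{Var}_s\phi\le1/4$. So some $N$ in this range satisfies
$$\mathbb E_s(U_N-U_{N-1})^2\le\frac1{4n}.\tag{14}$$

**Step 2 - Differentiation.** Write $\dot L_v=L_{1,v}-L_{0,v}$, and differentiate $g(s)=\mathbb E_sU_N$ with this $N$ held fixed. The product rule and the symmetry of $U_N$ give
$$g'(s)=N\,\mathbb E_s\int U_N(O_1,\dots,O_{N-1},o)\,\dot L_v(o)\,dP(o).$$
Since $\int\dot L_v\,dP=0$, we may subtract $U_{N-1}$ from $U_N$ inside the integral. Conditioning on $O_1,\dots,O_{N-1}$ then yields
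$$g'(s)=N\,\mathbb E_s\int\big(U_N(O_1,\dots,O_{N-1},o)-U_{N-1}\big)\,\langle\dot L_v(o)\rangle_{N-1}\,dP(o).$$
The conditional density of $O_N$ given the earlier observations is $\langle L_{s,v}\rangle_{N-1}$. The Cauchy–Schwarz inequality and (14) give
$$|g'(s)|^2\le N^2\cdot\frac1{4n}\cdot J_{N-1}(s)\le n\,J_{N-1}(s).$$
Integrating $|g'|$ over $[0,1]$ completes the proof. ∎

### B.2 Proof of Proposition 2

Let $P=N(0,I_{1+D})$. By Mehler's formula, the density of $(T,W)$ given $v$, relative to $P$, is
$$L_{\mu,v}=1+\sum_{\ell\ge1}\frac{m_\ell(\mu)}{\ell!}\,\mathrm{He}_\ell(T)\,\mathrm{He}_\ell(v^\top W).$$
The series converges in $L^2(P)$. The atom of $\mu$ at the origin gives $L_{\mu,v}\ge1-w\ge1/2$.

For unit vectors $v,v'$ we have $\mathbb E[\mathrm{He}_\ell(v^\top W)\mathrm{He}_\ell(v'^\top W)]=\ell!\langle v,v'\rangle^\ell$. Since $|m_\ell(\mu)|\le w2^{-\ell}$, orthogonality gives
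$$\int L_{\mu,v}L_{\mu,v'}\,dP=1+\sum_{\ell\ge1}m_\ell(\mu)^2\langle v,v'\rangle^\ell\le1+\tfrac13w^2|\langle v,v'\rangle|.\tag{15}$$

Let $R_0$ be the inner product of two independent uniform unit vectors in $\mathbb R^D$. It is symmetric, and its even moments are at most those of $N(0,1/D)$. Therefore
$$\mathbb Ee^{y|R_0|}\le2e^{y^2/(2D)}\quad(y\ge0),\qquad\mathbb Ee^{yR_0^2}\le(1-2y/D)^{-1/2}\quad(0\le y<D/2).\tag{16}$$

**Part (a).** We apply Proposition 1 along $\mu_s=(1-s)\mu_0+s\mu_1$. Each $\mu_s$ gives mass at least $1-w$ to the origin.

Fix $s$ and $N<2n$. Let $R$ be the inner product of two conditionally independent draws from the posterior of $v$ given $N$ observations. Repeating the calculation in (15) for $L_{\mu_1,v}-L_{\mu_0,v}$, and using $L_{\mu_s,v}\ge1/2$, we obtain
$$J_N(s)\le2\sum_{\ell\ge2q}\big(m_\ell(\mu_1)-m_\ell(\mu_0)\big)^2\,\mathbb E_sR^\ell\le2\|\mu_1-\mu_0\|_*^2\,\mathbb E_sR^{2q}.\tag{17}$$

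We bound $R$ by a change of measure, in the spirit of [18]. Write $\mathcal L_v=\prod_{i\le N}L_{\mu_s,v}(O_i)$, and put
$$\mathcal Z=\int\mathcal L_v\,d\pi(v),\qquad\mathcal Z_x=\iint\mathbf 1_{\{|\langle v,v'\rangle|>x\}}\mathcal L_v\mathcal L_{v'}\,d\pi(v)\,d\pi(v').$$
Since $\mathcal Z_x\le\mathcal Z^2$,
$$\mathbb P_s(|R|>x)=\int\frac{\mathcal Z_x}{\mathcal Z}\,dP^{\otimes N}\le\int\sqrt{\mathcal Z_x}\,dP^{\otimes N}\le\Big(\int\mathcal Z_x\,dP^{\otimes N}\Big)^{1/2}.$$
For $x\ge4nw^2/D$, (15) and (16) give
$$\int\mathcal Z_x\,dP^{\otimes N}\le\mathbb E\big[e^{nw^2|R_0|}\mathbf 1_{\{|R_0|>x\}}\big]\le e^{-(Dx-nw^2)x}\,\mathbb Ee^{Dx|R_0|}\le2e^{-Dx^2/4}.$$
Integrating this tail bound shows that
$$\mathbb E_sR^{2q}\le(4nw^2/D)^{2q}+C_q'D^{-q}$$
for a constant $C_q'$ depending only on $q$. We also have $|R|\le1$. Substituting both bounds into (17) and applying Proposition 1 proves (a).

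**Part (b).** Suppose that $nw^2\le\sqrt D$. By (15), Jensen's inequality and (16),
$$1+\chi^2(\mathbb Q_\mu\,\|\,\mathbb Q_{\delta_0})\le\mathbb Ee^{nw^2|R_0|}\le(2\sqrt e)^{nw^2/\sqrt D}.$$
If $m_1(\mu)=0$, the left side of (15) is at most $1+w^2\langle v,v'\rangle^2$. For $nw^2<D/2$ we then have
$$1+\chi^2(\mathbb Q_\mu\,\|\,\mathbb Q_{\delta_0})\le\mathbb Ee^{nw^2R_0^2}\le(1-2nw^2/D)^{-1/2}.$$
Since $V\le\frac12\sqrt{\chi^2}$, both claims follow for a small absolute constant $\varepsilon_0$. ∎

### B.3 Proof of Lemma 1

Let $t_1,t_2,\dots$ be dense in $[1,2]$. We claim that for some $N$, all admissible $A,A'$ and all complex weights $y_\eta$ satisfy
$$\Big|\sum_{\eta\in A}y_\eta\Big|\le N\max_{l\le N}|F(t_l)|,\qquad\text{where }F(t)=\sum_{\eta\in A\cup A'}y_\eta e_t(\eta).\tag{18}$$
Granting this, the map $(F(t_l))_{l\le N}\mapsto\sum_{\eta\in A}y_\eta$ is a well-defined linear functional of norm at most $N$ on a subspace of $(\mathbb C^N,\|\cdot\|_\infty)$. A Hahn–Banach extension supplies the required coefficients $z_t$, with $\mathcal T=\{t_1,\dots,t_N\}$ and $C=N$.

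**Step 1 - A differential equation.** We use operators that remove one Gaussian at a time, as in [19]. Write $e_t(\eta)=e^{\varphi_\eta(t)}$ and $\mathcal D_\eta=\partial_t-\varphi_\eta'(t)$. For a polynomial $p$,
$$\mathcal D_\eta\big(pe^{\varphi_{\eta'}}\big)=\big(p'+(\varphi_{\eta'}'-\varphi_\eta')p\big)e^{\varphi_{\eta'}}.$$
If $\eta'=\eta$, this differentiates $p$. If $\eta'\ne\eta$, it acts injectively on $p$ and raises its degree by at most one. Two facts follow.

First, the functions $e^{\varphi_\eta}$ for distinct $\eta$ are linearly independent over the polynomials. Indeed, high powers of these operators remove all terms but one from a linear relation, and they do not annihilate the remaining term.

Second, every linear combination of $e^{\varphi_{\eta_1}},\dots,e^{\varphi_{\eta_m}}$ is annihilated by
$$\mathcal D_{\eta_m}^{2^{m-1}}\cdots\mathcal D_{\eta_2}^{2}\mathcal D_{\eta_1}.\tag{19}$$
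This is because, after the first $i-1$ factors have acted, the remaining polynomials have degree less than $2^{i-1}$. The operator (19) is monic of order $2^m-1$, and its coefficients are polynomials in $(t,\eta_1,\dots,\eta_m)$.

**Step 2 - Compactness.** Suppose that (18) fails for every $N$. Then there are sets $A_N,A_N'$ and combinations $F_N$ with
$$\sum_{\eta\in A_N}y_\eta=1,\qquad\max_{l\le N}|F_N(t_l)|<1/N.$$
Pass to a subsequence along which the cardinalities are constant and all the points converge. Group the points by their limits $\eta_g$, and write $F_N=\sum_gF_{N,g}$ accordingly. Since $A_N$ and $A_N'$ stay at distance at least $r'$, each group lies entirely in one of them.

Each $F_{N,g}$ solves the equation given by (19) for its group. Let $\omega_N$ be the largest modulus among the initial data at $t=0$ of all these solutions. The values $F_{N,g}(0)$ over the groups in $A_N$ sum to one, so $\omega_N\ge1/K$.

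Along a further subsequence, the initial data of $F_{N,g}/\omega_N$ converge, and not all of their limits vanish. Solutions of linear differential equations depend continuously on their coefficients and initial data. Hence $F_{N,g}/\omega_N$ converges locally uniformly to a function annihilated by a power of $\mathcal D_{\eta_g}$. That limit is $p_ge^{\varphi_{\eta_g}}$ for a polynomial $p_g$, and some $p_g$ is nonzero.

On the other hand, $\sum_gp_ge^{\varphi_{\eta_g}}$ vanishes at every $t_l$. It is entire, so it vanishes identically. This contradicts the linear independence in Step 1 and proves (18). ∎
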